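# Darcy inference away from the critical points: loops, saddle ratios and the minimax rate in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted average of a conductivity, known near the boundary, is to be estimated from its Darcy potential in white noise. When the potential has a single nondegenerate minimum and the weight vanishes there, Liu, Chang and Hu observed that the linearized rate is $N^{-1/2}$. We show that with several critical points the rate can be slower even for weights vanishing near all of them, and we determine it for these weights. We work in the plane with a positive source. The critical points are nondegenerate with distinct Hessian eigenvalues, their fast trajectories reach the boundary, and the conductivity is unknown near the graph of trajectories joining them.

For every smoothness $s\ge0$ the linearized risk has order $N^{-(2s+M)/(4s+8)}$, with explicit logarithms in two borderline cases, where $M$ is given by a min–max formula on the graph. A loop along which the weight has nonzero signed time integral forces $M\le2$. A second obstruction, of dimension $\frac34(2\theta+3-1/\theta)$, is carried by trajectories entering a saddle whose ratio $\theta$ of expansion to contraction is at most $3/2$. The root-sample weights form a subspace whose codimension is the number of holes of the domain plus twice the number of such saddles. For $s>5$, the exponent of the nonlinear experiment on each sufficiently small ball is obtained by minimizing $M$ over the ball.

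**Keywords.** Darcy inverse problem, minimax rates, linear functionals, heteroclinic trajectory, cohomological equation.
**MSC 2020.** Primary 62G05, 62G20. Secondary 35R30, 37D15.

## 1 Introduction

### 1.1 The question

Can a weighted average of a conductivity be hard to estimate when the weight avoids every critical point of the potential? Let $\Omega\subset\mathbb R^2$ be a bounded connected domain with smooth boundary, and let $g,f_0\in C^\infty(\overline\Omega)$ be strictly positive. A conductivity $f$ determines its potential through

$$L_fu_f=g,\qquad L_f=\operatorname{div}(f\nabla),\qquad u_f|_{\partial\Omega}=0.$$

Put $u_0=u_{f_0}$ and $b=\nabla u_0$. The conductivity is known outside a compact set $K\subset\Omega$, so that $f=f_0+h$ with $h$ in

$$\mathcal H_s(K,\eta)=\{h\in H^s(\Omega):\operatorname{supp}h\subset K,\ \|h\|_{H^s}\le\eta\}.$$

The aim is to estimate $\int h\psi$ from a function observed in white noise of level $N^{-1/2}$ on $L^2(\Omega)$. That function is $u_f$ in the nonlinear experiment and $Ah=-L_{f_0}^{-1}\operatorname{div}(hb)$ in the linearized one. The corresponding minimax mean absolute errors are $\mathcal R_N^{\rm nl}$ and $\mathcal R_N$.

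Nickl and Paternain [7] showed that integrals of $\psi$ along trajectories of $b$ can destroy the efficient information when perturbations may approach the boundary. For a fixed $K$ the known obstructions are local. Liu, Chang and Hu [6], cited below as LCH, note in their Remark 3.9 that a single nondegenerate minimum at which $\psi$ vanishes allows the rate $N^{-1/2}$. Schubr [9] studies minima and two-block saddles at which $\psi$ does not vanish. His Section 18 constructs potentials with several critical points, but the perturbations are confined to a neighborhood of one saddle.

We enlarge $K$ until it contains all the critical points and the trajectories between them, and we let $\psi$ vanish near each critical point. No local obstruction is then present, so any loss of rate comes from the way the critical points are joined.

### 1.2 Main results

Call a trajectory from a minimum to a saddle a *connection*. Our results assume that $K$ contains a neighborhood of the critical points and connections, that $\psi$ vanishes near the critical points, and that $u_0$ satisfies the open nondegeneracy condition (G) of Section 2. There are then exactly two kinds of obstruction.

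*Periods.* The period of a loop of connections is the signed time integral of $\psi$ around it. A loop with nonzero period has an effective dimension in $(1,2]$, set by the most favorable of its passages through critical points.

*Moments.* The moment of a connection is the derivative of the time integral of $\psi$ across neighboring trajectories. Let $\theta>1$ be the ratio of expansion to contraction at the saddle where the connection ends. A nonzero moment is harmless if $\theta>3/2$. Otherwise it has effective dimension $\frac34(2\theta+3-1/\theta)$, however far the saddle is from the support of $\psi$.

Theorem 1 gives the exact order of the linearized risk for every $s\ge0$ in terms of the smallest of these dimensions. Corollary 2 shows that the topology of $\Omega$ enters the rate. The effective dimension always exceeds three on a simply connected domain, whereas a domain with a hole always carries weights of effective dimension at most two. Theorem 9 gives the nonlinear exponent on small fixed balls for $s>5$. Higher dimensions and weights that are nonzero at a critical point are not treated.

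Invariant distributions as obstructions to solving $b\cdot\nabla w=\psi$ are familiar from the work of Forni [3] and of Frączek and Kim [4] on area-preserving surface flows. Dang and Rivière [1] relate the kernel of the generator of a Morse–Smale gradient flow to the Morse complex. Periods and moments are obstructions of this general kind. The statistical problem asks in addition for the best approximate solution when an exact one is obstructed.

### 1.3 Mechanism and organization

A representer has the form $L_{f_0}w$, where $w\in H^2$ solves $b\cdot\nabla w=\psi$ on $K$. Near a minimum such a $w$ is constant, and the constant determines $w$ downstream. Two of these solutions meet along the unstable curve of each saddle. For the field $(\theta x,-y)$ they have the form $a_\pm+J_\pm x|y|^\theta+\cdots$ on the two sides of $\{y=0\}$. The constants can be matched at all saddles precisely when the periods vanish. The next term belongs to $H^2$ precisely when $J_\pm=0$ or $\theta>3/2$.

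When there is no representer, the risk is the price of repairing these singularities. The mismatch around a loop can be moved to any of its critical points, which explains the min–max form of the answer. With $\rho$ the ratio of the smaller Hessian eigenvalue to the larger, the repairs have the following dimensions.

| mismatch to be repaired | effective dimension |
|---|---|
| jump between connections on opposite sides of a critical point | $\min\{2,(7+3\rho)/4\}$ |
| jump between connections leaving a minimum in one direction | $1+\rho$ |
| moment at a saddle, $\theta=-1/\rho$ | $\min\{4,\frac34(2\theta+3-1/\theta)\}$ |

The value $1+\rho$ is the effective dimension of LCH. The first row agrees with Schubr's dimensions for weights that are nonzero at a linear saddle, or at a minimum with $\rho\ge1/3$ [9, Theorems 12 and 26]. Our local arguments adapt his box certificate and transit bands [9, Sections 16–17] to nonlinear fields and to moments. The Fourier cutoff, its commutator estimate and the pilot correction follow [6] and [9, Sections 3–4].

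Part I (Sections 2–7) treats the linearized experiment by reducing it to one $L^2$–$H^2$ approximation problem. Part II (Sections 8–9) treats the nonlinear experiment.

# Part I. The linearized experiment: periods and moments

## 2 Setting and results

Let $\varphi_t$ be the flow of $b$. By the Hopf lemma $b$ points strictly outward on $\partial\Omega$, so $\varphi_t(\overline\Omega)\subset\overline\Omega$ for $t\le0$. At a critical point $c$ the Hessian has trace $g(c)/f_0(c)>0$. If its eigenvalues are $\nu_1\le\nu_2$, then $\rho_c=\nu_1/\nu_2\in(-1,1]$. We assume:

**(G)** At every critical point $\rho_c\notin\{0,1\}$, and the two *fast* trajectories, which leave $c$ tangent to the $\nu_2$-eigenvector, reach $\partial\Omega$.

There are then finitely many minima ($\rho_c>0$) and saddles ($\rho_c<0$). At a saddle $S$ put $\theta_S=-1/\rho_S>1$. Exactly two trajectories end at each saddle. By (G) each of them starts at a minimum, in one of the two directions of the $\nu_1$-eigenline. These are the connections. Together with the critical points they form the *skeleton*

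$$\mathcal G=\bigcap_{t\ge0}\varphi_{-t}(\overline\Omega).\tag{1}$$

The identity holds because the right side consists of the trajectories defined for all time.

**Standing assumptions.** Condition (G) holds, $\mathcal G\subset\operatorname{int}K$, and $\psi\in C_c^\infty(\operatorname{int}K)$ is nonzero and vanishes near every critical point.

For a connection $\gamma$ take a transversal $\Sigma(\ell)$ close to its saddle, with $\Sigma(0)\in\gamma$, and put

$$\Psi_\gamma(\ell)=\int_{-\infty}^0\psi(\varphi_t\Sigma(\ell))\,dt,\qquad I_\gamma=\Psi_\gamma(0)=\int_\gamma\psi\,dt,\qquad J_\gamma=\Psi_\gamma'(0).$$

We call $J_\gamma$ the *moment*. A change of transversal multiplies it by a nonzero factor.

A *passage* $\varpi=(\gamma,c,\gamma')$ consists of two distinct connections with a common endpoint $c$. It is a *cusp* if $c$ is a minimum that both leave in the same direction, and *straight* otherwise. A *loop* is a closed chain of passages

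$$(\gamma_0,c_1,\gamma_1),\ (\gamma_1,c_2,\gamma_2),\ \dots,\ (\gamma_{n-1},c_n,\gamma_0),$$

with repetitions allowed. Its *period* is the sum of $I_{\gamma_{i-1}}-I_{\gamma_i}$ over those $i$ for which $c_i$ is a saddle. Define

$$m(\varpi)=\begin{cases}\min\{2,(7+3\rho_c)/4\},&\varpi\text{ straight},\\1+\rho_c,&\varpi\text{ a cusp},\end{cases}\qquad m(S)=\min\Big\{4,\frac34\Big(2\theta_S+3-\frac1{\theta_S}\Big)\Big\}.$$

With $S_\gamma$ the saddle at which $\gamma$ ends, the effective dimension is

$$M=\min\Big\{4,\ \min_{\substack{\text{loops of}\\\text{nonzero period}}}\ \max_{\varpi\text{ in the loop}}m(\varpi),\ \min_{J_\gamma\ne0}m(S_\gamma)\Big\}.\tag{2}$$

Here and below, extrema over empty sets are omitted.

**Theorem 1.** *Under the standing assumptions, for every $s\ge0$ and $\eta>0$,*

$$\mathcal R_N\asymp N^{-(2s+M)/(4s+8)}(\log N)^\kappa\qquad(N\to\infty).$$

*The exponent $\kappa$ is zero except in two cases.*

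*(a) If $M=2$ and some loop of nonzero period has no straight passage with $\rho_c>1/3$, then $\kappa=1/8$.*

*(b) If $M=4$ and $J_\gamma\neq0$ for some connection with $\theta_{S_\gamma}=3/2$, then $\kappa=1/2$.*

**Corollary 2.** *Under the standing assumptions, $\mathcal R_N\asymp N^{-1/2}$ if and only if all periods vanish and $J_\gamma=0$ whenever $\theta_{S_\gamma}\le3/2$. If $\Omega$ has $k$ holes and $n$ saddles satisfy $\theta_S\le3/2$, these are exactly $k+2n$ independent linear conditions on $\psi$. If $k=0$, then $M>3$ for every admissible $\psi$. If $k\ge1$, then $M\le2$ for some admissible $\psi\ge0$.*

For an open set $O\subset\Omega$ and a large parameter $R$ put

$$\mathcal E_O(w)=\|\psi-b\cdot\nabla w\|_{L^2(O)}+R^{-2}\|w\|_{H^2(O)},\qquad\mathcal K_O(R)=\inf_{w\in H^2(O)}\mathcal E_O(w).$$

At each critical point define a scale $Y=Y_c$, and at a saddle also a scale $Y_*$, by

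$$(RY)^4=\int_0^{\log R}e^{(1-3\rho)t}dt,\qquad Y_*=YR^\rho,\qquad\rho=\rho_c.\tag{3}$$

Thus $Y$ has order $R^{-3(1+\rho)/4}$, $R^{-1}(\log R)^{1/4}$ or $R^{-1}$ according as $\rho<1/3$, $\rho=1/3$ or $\rho>1/3$. At a saddle,

$$Y_*\asymp R^{-(3\theta+1)/(4\theta)},\qquad Y_*^\theta=Y^\theta/R,\qquad Y_*^{-3}\asymp R^3Y.\tag{4}$$

Give a straight passage the cost $\omega_\varpi=(Y_c/R)^{1/2}$, a cusp the cost $\omega_\varpi=R^{-(1+\rho_c)/2}$, and a saddle the cost

$$\omega_S=R^{-2}\Big(1+\int_{Y_*}^1y^{2\theta_S-4}dy\Big)^{1/2}.$$

Each cost has order $R^{-m/2}$ for the corresponding $m$, with two exceptions. A straight passage with $\rho_c=1/3$ has the extra factor $(\log R)^{1/8}$, and a saddle with $\theta_S=3/2$ has the extra factor $(\log R)^{1/2}$. For saddles this follows from (4) and

$$4-\frac{(3-2\theta)(3\theta+1)}{4\theta}=\frac34\Big(2\theta+3-\frac1\theta\Big).$$

Consequently

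$$\omega(R):=\max\Big\{R^{-2},\ \max_{\substack{\text{loops of}\\\text{nonzero period}}}\ \min_{\varpi\text{ in the loop}}\omega_\varpi,\ \max_{J_\gamma\ne0}\omega_{S_\gamma}\Big\}\asymp R^{-M/2}(\log R)^\kappa.\tag{5}$$

Fix an open set $U\supset\mathcal G\cup\operatorname{supp}\psi$ with $\overline U\subset\operatorname{int}K$.

**Proposition 3.** *For large $R$,*

$$\omega(R)\lesssim\mathcal K_U(R)\le\mathcal K_\Omega(R)\lesssim\omega(R).$$

*The same holds for every gradient field sufficiently close to $b$ in $C^4(\overline\Omega)$, with $\omega$ computed from that field. The upper bound is uniform over these fields.*

Sections 3–5 prove the proposition and use only four derivatives of the field.

## 3 Flow bounds near a critical point

Fix a critical point $c$ and omit it from the notation. We use the invariant manifold theorem [5] in the following form. Near $c$, the fast trajectories together with $c$ form a $C^4$ curve, and at a saddle so do the two connections. These curves vary continuously, with uniform $C^4$ bounds, under $C^4$-small changes of the field.

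Take $C^4$ coordinates $(x,y)$ centered at $c$ in which the fast curve is $\{y=0\}$ and the $y$-axis is tangent to the $\nu_1$-eigenvector. At a saddle let the connections lie on $\{x=0\}$. The $y$-component of $b$ is divisible by $y$, so $b$ is a positive $C^2$ multiple of

$$Z=\alpha(x,y)\partial_x+\rho y\,\partial_y,\qquad\alpha\in C^2,\quad\alpha(0)=0,\quad\nabla\alpha(0)=(1,0).$$

After a dilation the chart is $Q^*=[-100,100]^2$, and $|D^2\alpha|\le\varepsilon$ there with $\varepsilon$ as small as needed. We arrange that the charts are disjoint and lie in $U\setminus\operatorname{supp}\psi$, and that each meets $\mathcal G$ only in $c$ and the end pieces of its connections. At a saddle $\alpha(0,y)=0$, so $\alpha\asymp x$ and $|\alpha_y|\lesssim|x|$. Write the flow of $Z$ as

$$\Phi_t(x,y)=(X_t(x,y),\,ye^{\rho t}).$$

**Lemma 4.** *(a) Along every trajectory segment in $Q^*$, for $t$ of either sign,*

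$$\partial_xX_t\asymp e^t,\qquad|\partial_x^2X_t|\lesssim e^t\max(1,e^t).$$

*(b) At a minimum put $q=\min\{3/2,(1+1/\rho)/2\}$. The backward trajectories from $\{|x|\le1,\ |y|=1\}$ satisfy $|x|\lesssim|y|^q$.*

*(c) Let $1\le|\sigma|\le\sigma_0$ and let $R$ be large in terms of $\sigma_0$. The forward trajectory from $(\sigma/R,Y)$ leaves $Q^*$ through a vertical side. Until then $x\asymp\alpha\asymp\sigma e^t/R$, with constants independent of $\sigma_0$, and at a minimum $y^q=o(e^t/R)$ as $R\to\infty$. At a saddle $Y$ may be replaced by any height in $(0,1]$.*

*Proof.* On a segment in $Q^*$ we have $\int|y|\,dt\lesssim1$. Integrating $\frac d{dt}|x|\ge|x|/2-y^2$ gives $\int|x|\,dt\lesssim1$. Since $|\alpha_x-1|\lesssim|x|+|y|$, part (a) follows from

$$\partial_xX_t=\exp\int_0^t\alpha_x\,dt',\qquad\partial_x^2X_t=\partial_xX_t\int_0^t\alpha_{xx}\,\partial_xX_{t'}\,dt'.$$

In (b), $1<q<\min(2,1/\rho)$. Along the backward flow,

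$$\tfrac d{dt}|x|\le-(1-C\varepsilon)|x|+e^{-2\rho t}.$$

If $1-C\varepsilon>\rho q$, this gives $|x|\lesssim e^{-\rho qt}=|y|^q$.

At a saddle, (c) follows from (a) by comparison with the trajectory $x=0$. At a minimum, (3) gives $RY^q\to0$ and $YR^\rho\to0$. Hence $y^q\le Y^qe^t=o(e^t/R)$. Compare with the trajectory through $(0,1)$, on which $|x|\lesssim y^q$ by (b). Part (a) then gives $x\asymp\sigma e^t/R$ while $y\le1$. Because $YR^\rho\to0$, the exit occurs before $y$ reaches one. Finally $\alpha=x+O(\varepsilon(x^2+y^2))$ and $y^2=o(|x|)$. □

The *label* $\ell(x,y)$ is the abscissa at which the trajectory through $(x,y)$ crosses $|y|=1$. Connections are tangent to the $y$-axis, so after a further dilation their labels $\ell_\gamma$ lie in $(-1/2,1/2)$. At a saddle $\ell_\gamma=0$, and we use the transversal $|y|=1$ to define $\Psi_\gamma$.

We record two formulas. For a height $\lambda>0$, the map $(x,t)\mapsto\Phi_t(x,\lambda)$ is injective, and by Lemma 4(a) its area element is

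$$\asymp\lambda e^{(1+\rho)t}\,dx\,dt.\tag{6}$$

The $y$-derivatives of any first integral $\sigma$ of $Z$ are determined by its $x$-derivatives:

$$\rho y\sigma_y=-\alpha\sigma_x,\qquad\rho y\sigma_{xy}=-\alpha_x\sigma_x-\alpha\sigma_{xx},\qquad\rho y\sigma_{yy}=-\rho\sigma_y-\alpha_y\sigma_x-\alpha\sigma_{xy}.\tag{7}$$

## 4 Certificates and the upper bound

### 4.1 Three local certificates

Let $Q=(-1,1)^2$ in a chart. Since $\psi$ vanishes there,

$$\mathcal E_Q(w)\asymp\|Zw\|_{L^2(Q)}+R^{-2}\|w\|_{H^2(Q)}.$$

**Lemma 5.** *For large $R$ there are functions in $H^2(Q)$, vanishing for $y\le0$, with the following properties.*

*(a) At every critical point, $\Theta=1$ for $y\ge1/4$, and $\mathcal E_Q(\Theta)\lesssim(Y/R)^{1/2}$.*

*(b) At a minimum, given $F\in C_c^2((-1,1))$, $\Theta_F=F(\ell)$ for $y\ge1/4$, and $\mathcal E_Q(\Theta_F)\lesssim R^{-(1+\rho)/2}$. Here $F(\ell)$ is zero on trajectories leaving $Q$ through a vertical side.*

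*(c) At a saddle $S$, given $F\in C^2([-1,1])$ with $F(0)=0$, $\Theta_F=F(\ell)$ for $y\ge1/4$, and $\mathcal E_Q(\Theta_F)\lesssim\omega_S$. If $F'(0)=0$, the bound improves to $R^{-2}$.*

*The same holds with the two half-squares exchanged.*

*Proof.* Fix a smooth $\vartheta$ equal to zero on $(-\infty,0]$ and one on $[1,\infty)$, and $\zeta\in C_c^\infty((-2,2))$ equal to one on $[-1,1]$.

(a) For $y>0$ put $\tau=\rho^{-1}\log(y/Y)$. Where $\tau\ge0$ put $\sigma=RX_{-\tau}(x,y)$. Then $Z\tau=1$ and $Z\sigma=0$. Let

$$\Xi=\zeta(\sigma)\vartheta(\tau),$$

with $\Xi=0$ where $\tau\le0$. On $y>0$ take $\Theta=\Xi$ at a minimum and $\Theta=1-\Xi$ at a saddle.

By Lemma 4(c) and monotonicity in $\sigma$, points of $Q$ with $|\sigma|\ge1$ satisfy $e^\tau\lesssim R$. Thus $\Xi=1$ when $e^\tau\ge CR$. At a minimum, $\Theta$ therefore vanishes for $y\le Y$ and equals one for $y\ge CYR^\rho$. At a saddle it vanishes for $y\le cY_*$ and equals one for $y\ge Y$.

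The derivatives of $\Xi$ are supported in

$$\mathcal T=\{|\sigma|\le2,\ 0\le\tau\le1\}\cup\{1\le|\sigma|\le2,\ \tau\ge0\}.$$

Put $\bar x=e^\tau/R$. On $\mathcal T$, Lemma 4 gives

$$|x|+|\alpha|+y|\alpha_y|\lesssim\bar x\lesssim1,\qquad|\sigma_x|+|\sigma_{xx}|\lesssim1/\bar x.$$

By (7), $|\partial_x^i\partial_y^j\Xi|\lesssim\bar x^{-i}y^{-j}$ for $i+j\le2$. The area element is comparable to $(Y/R)e^{(1+\rho)\tau}d\sigma\,d\tau$ by (6). Hence, using (3),

$$\int_{\mathcal T}(\bar x^{-4}+y^{-4})\lesssim\int_0^{\log R+C}\big(R^3Ye^{(\rho-3)\tau}+R^{-1}Y^{-3}e^{(1-3\rho)\tau}\big)d\tau\lesssim R^3Y.\tag{8}$$

So $\|\Theta\|_{H^2}^2\lesssim R^3Y$. Moreover $Z\Xi=\zeta(\sigma)\vartheta'(\tau)$ is bounded and supported on a set of area $O(Y/R)$. This proves (a).

(b) Now put $\bar x=y^{1/\rho}\le y$. At height $y$ the region $|\ell|\le1$ has width $O(\bar x)$. On it, Lemma 4 gives $|\alpha|\lesssim y$, $|\ell_x|\lesssim\bar x^{-1}$ and $|\ell_{xx}|\lesssim\bar x^{-2}$. By (7), all derivatives of $\ell$ of order $j\le2$ are $O(\bar x^{-j})$. The function $\Theta_F=F(\ell)\vartheta(\log(R\bar x))$ therefore satisfies

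$$\|\Theta_F\|_{H^2}^2\lesssim\int_{R^{-\rho}}^1y^{-3/\rho}dy\lesssim R^{3-\rho}.$$

Also $Z\Theta_F$ is bounded and supported on a set of area $O(R^{-1-\rho})$.

(c) At a saddle, Lemma 4(a) and (7) give

$$|\ell|+y|\ell_y|+y^2|\ell_{yy}|\lesssim|x|y^\theta,\qquad|\ell_x|+|\ell_{xx}|+y|\ell_{xy}|\lesssim y^\theta.\tag{9}$$

If $F'(0)=0$, take $\Theta_F=F(\ell)\mathbf 1_{\{y>0\}}$. It is annihilated by $Z$ and vanishes with its gradient on $y=0$. Its second derivatives are $O(y^{2\theta-2})$, which is bounded since $\theta>1$.

Otherwise take $\Theta_F=F(\ell)\Theta$, and let $\bar x$ be as in (a). On $\mathcal T$ we have $\bar xy^\theta=Y_*^\theta$, so (9) gives $|\partial_x^i\partial_y^jF(\ell)|\lesssim Y_*^\theta\bar x^{-i}y^{-j}$. By (8) and (4), the set $\mathcal T$ contributes at most

$$CY_*^{2\theta}\,Y/R\asymp R^{-4}Y_*^{2\theta-3}\lesssim\omega_S^2$$

to $\mathcal E_Q(\Theta_F)^2$. Off $\mathcal T$ we have $Z\Theta_F=0$ and $|D^2\Theta_F|\lesssim(1+y^{\theta-2})\mathbf 1_{\{y\ge cY_*\}}$, with bounded lower derivatives. This also contributes $O(\omega_S^2)$. □

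### 4.2 Proof of the upper bound in Proposition 3

Given numbers $a_\gamma$ indexed by the connections, define the *jump* of a passage $(\gamma,c,\gamma')$ to be

$$a_\gamma-a_{\gamma'}\ \text{ at a minimum},\qquad(a_\gamma+I_\gamma)-(a_{\gamma'}+I_{\gamma'})\ \text{ at a saddle}.\tag{10}$$

The jumps around a loop add up to its period.

Call a passage *costly* if $\omega_\varpi>\omega(R)$. By (5), every loop made of costly passages has period zero. We can therefore choose the $a_\gamma$ so that every costly passage has jump zero. To do so, set $a_\gamma=0$ at one connection in each class linked by costly passages, and propagate along these passages. The resulting numbers are bounded independently of $R$.

We define $w$ in three kinds of region.

*Along a connection.* On a thin neighborhood of the arc of $\gamma$ between the heights $|y|=1/2$ in its two charts, put

$$w=a_\gamma+\int_{-\infty}^0\psi\circ\varphi_t\,dt.$$

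This is an exact solution with bounded $C^2$ norm.

*At a minimum.* Choose one connection in each half-square and call their numbers $a^\pm$. If only one half contains connections, take $a^+=a^-$, and if neither does, take both to be zero. Let $F_\gamma$ be a bump equal to one near $\ell_\gamma$ and zero near the other labels on the same side. On $Q$ put

$$w=a^-+(a^+-a^-)\Theta+\sum_\pm\ \sum_{\gamma\text{ in }\{\pm y>0\}}(a_\gamma-a^\pm)\Theta_{F_\gamma},$$

each $\Theta_{F_\gamma}$ being taken on the side of $\gamma$.

*At a saddle.* Let $\gamma_\pm$ be its connections, put $a^\pm=a_{\gamma_\pm}+I_{\gamma_\pm}$, and choose $F_\pm\in C^2$ equal to $\Psi_{\gamma_\pm}-I_{\gamma_\pm}$ near zero. On $Q$ put

$$w=a^-+(a^+-a^-)\Theta+\Theta_{F_+}+\Theta_{F_-}.$$

The definitions agree on overlaps, which lie in $\{|y|>1/4\}$ close to a connection. They define $w$ on a neighborhood $O$ of $\mathcal G$ that does not depend on $R$. Every nonzero coefficient of a function from Lemma 5(a) or (b) is the jump of a passage of the corresponding type, and that passage is not costly. Also $F_\pm'(0)=J_{\gamma_\pm}$. Lemma 5 therefore gives $\mathcal E_O(w)\lesssim\omega(R)$.

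By (1) there is a fixed $T$ with $\varphi_{-T}(\overline\Omega)\subset O$. The function

$$\widetilde w=w\circ\varphi_{-T}+\int_{-T}^0\psi\circ\varphi_t\,dt$$

satisfies $\psi-b\cdot\nabla\widetilde w=(\psi-b\cdot\nabla w)\circ\varphi_{-T}$ on $\Omega$. Hence $\mathcal E_\Omega(\widetilde w)\lesssim\omega(R)$.

Finally, (G) persists under a small $C^4$ change of the gradient field, because the critical points are nondegenerate and the fast trajectories cross $\partial\Omega$ transversally. Each connection keeps its endpoints and its side. The charts and neighborhoods move continuously with uniform bounds, and $T$ can be kept fixed. The constants above depend only on these bounds and on the distance of the $\rho_c$ from $\{-1,0,1\}$. They stay bounded near $\rho=1/3$ and $\theta=3/2$ because $Y$ and $\omega_S$ were defined by integrals. This proves uniformity. □

## 5 Lower bounds from connections and transits

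By density it suffices to consider $w\in C^\infty(U)\cap H^2(U)$. Write $r=\psi-b\cdot\nabla w$ and $\mathcal E=\mathcal E_U(w)$. From $\|\psi\|_2\le\|r\|_2+C\|w\|_{H^1}$ we get

$$\mathcal E\gtrsim R^{-2}.\tag{11}$$

We use the scaled Sobolev inequality on an interval of length at least $1/R$:

$$\sup|F^{(j)}|\lesssim R^{j+1/2}\big(\|F\|_2+R^{-2}\|F''\|_2\big),\qquad j=0,1.\tag{12}$$

In a chart put $\bar w(z)=\int_0^1w(\Phi_tz)\,dt$. Since $|Zw|\lesssim|r|$,

$$|\bar w(\Phi_Tz)-\bar w(z)|\lesssim\int_0^{T+1}|r(\Phi_tz)|\,dt\qquad(T\ge0).\tag{13}$$

### 5.1 Estimates along a connection

Let $\gamma$ be a connection at $c$, lying in $y>0$ after a reflection. For $0<\lambda\le1$ and $|x|\le4$ put $F_\lambda(x)=\bar w(x,\lambda)$. Lemma 4(a) and (6) give

$$\|F_\lambda'\|_2+\|F_\lambda''\|_2\lesssim\lambda^{-1/2}\|w\|_{H^2}.\tag{14}$$

Let $x_\lambda(\ell)$ be the abscissa at height $\lambda$ of the trajectory with label $\ell$, so that $x_\lambda'\asymp\lambda^{1/\rho}$. Set

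$$V_\lambda=F_\lambda\circ x_\lambda,\qquad v(c,\gamma)=V_1(\ell_\gamma),\qquad v'(c,\gamma)=V_1'(\ell_\gamma).$$

**Lemma 6.** *(a) At every critical point $|V_Y(\ell_\gamma)-v(c,\gamma)|\lesssim(R/Y)^{1/2}\mathcal E$. At a saddle also $|V_Y'(0)-v'(c,\gamma)|\lesssim R^{3/2}Y^{-\theta-1/2}\mathcal E$.*

*(b) At a minimum $|v'(c,\gamma)|\lesssim R^{3/2}\mathcal E$. For a cusp, $|v(c,\gamma)-v(c,\gamma')|\lesssim R^{(1+\rho)/2}\mathcal E$.*

*(c) If $\gamma$ runs from the minimum $P$ to the saddle $S$, then*

$$|v(P,\gamma)+I_\gamma-v(S,\gamma)|\lesssim R^{1/2}\mathcal E,\qquad|J_\gamma|\lesssim|v'(S,\gamma)|+R^{3/2}\mathcal E.$$

*Proof.* Let $e^{-|\rho|}\lambda\le\lambda'\le\lambda$, so that the flow moves between these heights in time at most one. For $|x|\le1$ let $(x',\lambda')$ lie on the trajectory of $(x,\lambda)$, and put $\Delta(x)=F_{\lambda'}(x')-F_\lambda(x)$. By (13) and (6), $\|\Delta\|_2\lesssim\lambda^{-1/2}\|r\|_2$. By (14), $\|\Delta''\|_2\lesssim\lambda^{-1/2}\|w\|_{H^2}$. Hence (12) gives

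$$V_{\lambda'}-V_\lambda=\Delta\circ x_\lambda,\qquad\sup|\Delta^{(j)}|\lesssim R^{j+1/2}\lambda^{-1/2}\mathcal E\quad(j=0,1).$$

Summation over a geometric sequence of heights from $1$ to $Y$ proves (a).

At a minimum, $V_\lambda\to w(c)$ and $V_\lambda'\to0$ as $\lambda\downarrow0$. Sum over the whole sequence $\lambda=e^{-\rho i}$, $i\ge0$. This bounds $|v'(c,\gamma)|$ by $CR^{3/2}\mathcal E\sum_\lambda\lambda^{1/\rho-1/2}$, and the sum converges. The two connections of a cusp are $O(\lambda^{1/\rho})$ apart at height $\lambda$, so

$$|v(c,\gamma)-v(c,\gamma')|\lesssim\mathcal E\sum_\lambda\min\{1,R\lambda^{1/\rho}\}(R/\lambda)^{1/2}\lesssim R^{(1+\rho)/2}\mathcal E.$$

The last step holds because the terms decay geometrically on both sides of $\lambda=R^{-\rho}$.

For (c), let $\beta(\ell)$ be the label at $P$ of the trajectory with label $\ell$ at $S$. It is a $C^2$ diffeomorphism on a fixed small interval about zero. Consider

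$$e(\ell)=V_1^P(\beta(\ell))+\Psi_\gamma(\ell)-V_1^S(\ell),$$

where superscripts indicate the chart. Since $\psi$ vanishes in both charts, $|e(\ell)|$ is at most a constant times the integral of $|r|$ over a bounded piece of that trajectory. Thus $\|e\|_2\lesssim\|r\|_2$. By (14) and (11), $\|e''\|_2\lesssim1+\|w\|_{H^2}\lesssim R^2\mathcal E$. Apply (12) at $\ell=0$ and use (b). □

### 5.2 Transits past a critical point

**Lemma 7.** *There are constants $B$ and $n_0$ for which the following holds when $R$ is large. Let $n_0\le n\le\log R$ and $X=e^n/R$. For $1\le\sigma\le2B^2$, let $y_\sigma$ be the ordinate at which the trajectory from $(\sigma/R,Y)$ meets $\{x=X\}$. Suppose that $\Lambda$ is affine and $|\bar w(X,y_\sigma)-\Lambda(y_\sigma)|\le\delta$ for all these $\sigma$. Then, with $x_\gamma=x_Y(\ell_\gamma)$,*

$$|F_Y(x_\gamma)-\Lambda(0)|+R^{-1}|F_Y'(x_\gamma)|\lesssim(R/Y)^{1/2}\mathcal E+\delta.\tag{15}$$

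*At a saddle $Y$ may be replaced by $1$.*

*Proof.* Choose $e^{n_0}>2B^2$. By Lemma 4 we have $Rx_\gamma\to0$, and the transit time is $n-\log\sigma+O(1)$. Hence

$$y_\sigma\asymp Ye^{\rho n}\sigma^{-\rho},\tag{16}$$

with constants independent of $B$. Formulas (13) and (6) and the Cauchy–Schwarz inequality give

$$\int_1^{2B^2}|F_Y(\sigma/R)-\bar w(X,y_\sigma)|\,d\sigma\lesssim\|r\|_2\Big(\frac RY\int_0^\infty e^{-(1+\rho)t}dt\Big)^{1/2}\lesssim(R/Y)^{1/2}\mathcal E.$$

By (14), replacing $F_Y(\sigma/R)$ by its first Taylor polynomial at $x_\gamma$ costs $O(R^{-3/2}Y^{-1/2}\|w\|_{H^2})$, which obeys the same bound. Therefore the function

$$\sigma\longmapsto\big[F_Y(x_\gamma)-\Lambda(0)\big]+\big[R^{-1}F_Y'(x_\gamma)\big](\sigma-Rx_\gamma)-\big[\Lambda'\,Ye^{\rho n}\big]\frac{y_\sigma}{Ye^{\rho n}}$$

has $L^1(1,2B^2)$ norm at most a constant times the right side of (15).

Average it over $[B^i,2B^i]$ for $i=0,1,2$. This gives a linear system for the three bracketed numbers, whose $i$th row has entries of orders $1$, $B^i$ and $B^{-\rho i}$. The exponents $0,1,-\rho$ are distinct. By the rearrangement inequality, exactly one of the six terms of the determinant carries the largest power of $B$. For a large fixed $B$ the matrix thus has a bounded inverse, which proves (15). □

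To find $\Lambda$, let $\mathcal J$ be an interval contained in $\{|y|\le\min(1,CYe^{\rho n})\}$. Let $D_n$ be the region swept out by $\{X\}\times\mathcal J$ in unit forward time. On it $\alpha\asymp x\asymp X$; at a minimum this uses $y^2=o(X)$, from Lemma 4(c). The map $(y,t)\mapsto\Phi_t(X,y)$ is therefore injective, with area element comparable to $X$ and bounded first and second $y$-derivatives. Taylor's formula yields an affine $\Lambda$ with

$$\sup_{\mathcal J}|\bar w(X,\cdot)-\Lambda|\lesssim(Ye^{\rho n})^{3/2}X^{-1/2}\|w\|_{H^2(D_n)}.\tag{17}$$

### 5.3 Proof of the lower bound in Proposition 3

*Straight passages.* Take for $\mathcal J$ the smallest interval containing the exit ordinates $y_\sigma$ from both half-squares. For integers $n_0\le n\le\log R$, the regions $D_n$ have bounded overlap, because $x\asymp e^n/R$ on $D_n$. By (3), $\sum_ne^{(1-3\rho)n}\asymp(RY)^4$. Some $n$ therefore satisfies

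$$e^{(3\rho-1)n}\|w\|^2_{H^2(D_n)}\lesssim(RY)^{-4}\|w\|_{H^2}^2.$$

For this $n$, (17) permits

$$\delta^2\lesssim RY^3(RY)^{-4}\|w\|_{H^2}^2\le(R/Y)\mathcal E^2.\tag{18}$$

Apply Lemma 7 to both connections with the same $\Lambda$, and then Lemma 6(a). Together with Lemma 6(b) for cusps, this proves

$$|v(c,\gamma)-v(c,\gamma')|\lesssim\mathcal E/\omega_\varpi\qquad\text{for every passage }\varpi=(\gamma,c,\gamma').\tag{19}$$

*Loops.* Let $a_\gamma=v(P,\gamma)$, where $P$ is the minimum of $\gamma$. By (19) and Lemma 6(c), every jump (10) is $O(\mathcal E/\omega_\varpi)$, since $R^{1/2}\lesssim1/\omega_\varpi$. The jumps around a loop add up to its period. A loop of nonzero period thus forces $\mathcal E\gtrsim\min\omega_\varpi$, the minimum being over its passages. There are finitely many sets of passages, so finitely many loops suffice in (5).

*Moments.* Let $J_\gamma\ne0$ and $S=S_\gamma$. If $\theta>3/2$, then $\omega_S\asymp R^{-2}$ and (11) applies. If $\theta<3/2$, then (15), (18), Lemma 6(a) and $x_Y'\asymp Y^{-\theta}$ give

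$$|v'(S,\gamma)|\lesssim R^{3/2}Y^{-\theta-1/2}\mathcal E\asymp\mathcal E/\omega_S.$$

The last comparison follows from (4), because $\omega_S^2\asymp R^{-4}Y_*^{2\theta-3}\asymp R^{-3}Y^{2\theta+1}$.

If $\theta=3/2$, use Lemma 7 with height $1$ and with $e^n$ in place of $R$, for integers $\frac12\log R\le n\le\log R$. Then $X=1$. Let $\mathcal J$ be the smallest interval containing the $y_\sigma$ on the side of $\gamma$. Since $\rho=-2/3$, formulas (15) and (17) give

$$|v'(S,\gamma)|\lesssim e^{3n/2}\|r\|_2+e^{-n/2}\|w\|_{H^2}+\|w\|_{H^2(D_n)}.$$

By (16), $y\asymp e^{-2n/3}$ on $D_n$, so these regions also have bounded overlap. For some $n$ the last term is $O(\|w\|_{H^2}/\sqrt{\log R})$. Hence again $|v'(S,\gamma)|\lesssim\mathcal E/\omega_S$.

In both cases $R^{3/2}\lesssim1/\omega_S$, so Lemma 6(c) gives $|J_\gamma|\lesssim\mathcal E/\omega_S$. We have now bounded $\mathcal E$ below by every term of (5). □

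## 6 From certificates to risk

Put $R=N^{1/(2s+4)}$. The next lemma is needed in two situations.

- In the first, $p=f_0$ and $s\ge0$. We set $\epsilon_R=R^{-s-2}$.
- In the second, used in Part II, $s>5$ and $p$ ranges over $f_0+\mathcal H_s(K,\eta)$ with $\eta$ small. Then $p$ and $b_p=\nabla u_p$ are bounded in $H^s$, as shown in Section 8. We set $\epsilon_R=R^{2-s}$.

In both, $\epsilon_R\le R^{-2}$, and $\mathcal K$ refers to the field $b_p$.

**Lemma 8.** *For large $R$ the following hold, with constants uniform in $p$.*

*(a) There is $w\in C_c^\infty(\Omega)$ with $\|w\|_{H^2}\lesssim R^2\mathcal K_\Omega$ such that, for all $h\in H^s$ supported in $K$,*

$$|\langle h,\psi-b_p\cdot\nabla w\rangle|\lesssim\mathcal K_\Omega\big(R^{-s}\|h\|_{H^s}+R^2\epsilon_R\|h\|_2\big).$$

*(b) There is $h\in C_c^\infty(\operatorname{int}K)$ with $\|h\|_{H^s}\lesssim1$ and $\langle h,\psi\rangle\gtrsim R^{-s}\mathcal K_U$ such that*

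$$|\langle h,b_p\cdot\nabla w\rangle|\lesssim N^{-1/2}\|w\|_{H^2}\qquad\text{for all }w\in H^2(\Omega).$$

*Proof.* Let $\Pi_R$ be the Fourier multiplier $\mu(\xi/R)$, where $\mu$ is smooth, real and even, equals one for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. Let $a=\chi b_p$ with $\chi\in C_c^\infty(\Omega)$. Up to a constant, the commutator $[\Pi_R,a\cdot\nabla]$ has Fourier kernel

$$\widehat a(\xi-\xi')\cdot\xi'\,\big[\mu(\xi/R)-\mu(\xi'/R)\big].$$

This is bounded by $C|\xi-\xi'|\,|\widehat a(\xi-\xi')|$, an integrable function of $\xi-\xi'$. Split the commutator as $C_1+C_2$ according as $|\xi-\xi'|\le R/2$ or not. On the kernel of $C_1$ both frequencies have modulus in $[R/2,3R]$. Young's inequality gives

$$\|C_1\|_{H^i\to H^j}\lesssim R^{j-i}\quad(i,j\in\mathbb R),\qquad\|C_2\|_{L^2\to L^2}\lesssim\int_{|\xi|>R/2}|\xi|\,|\widehat a(\xi)|\,d\xi\lesssim\epsilon_R.\tag{20}$$

(a) Choose $w_1$ with $\mathcal E_\Omega(w_1)\le2\mathcal K_\Omega$, and put $r=\psi-b_p\cdot\nabla w_1$. Let $T_tr$ be $r$ composed with the time-$t$ flow of $b_p$, set to zero once the trajectory has left $\Omega$. Since $\operatorname{div}(pb_p)=g\ge cp$, this flow expands the measure $p\,dx$ at rate at least $c$. Hence $\|T_tr\|_2\lesssim e^{-ct/2}\|r\|_2$.

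It follows that $w_2=-\int_0^\infty T_tr\,dt$ satisfies $\|w_2\|_2\lesssim\mathcal K_\Omega$ and $b_p\cdot\nabla w_2=r$ in distributions. For $r\in C_c^\infty(\Omega)$ the equation comes from $b_p\cdot\nabla T_tr=\partial_tT_tr$, and it extends to all $r\in L^2$ by density.

Take $\chi=1$ near $K$, and $\chi_1\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}\chi$. Then $W=\chi_1(w_1+w_2)$ solves $a\cdot\nabla W=\psi$ on $\mathbb R^2$. Put $w=\chi\Pi_RW$. Both $\|w\|_{H^2}$ and $\|W\|_2$ are $O(R^2\mathcal K_\Omega)$, and on $K$

$$\psi-b_p\cdot\nabla w=(I-\Pi_R)\psi+C_1W+C_2W.$$

The first term decays faster than any power of $R$, while $\mathcal K_\Omega\gtrsim R^{-2}$ by (11). By (20),

$$\|C_1W\|_{H^{-s}}\lesssim R^{-s-2}\|w_1\|_{H^2}+R^{-s}\|w_2\|_2\lesssim R^{-s}\mathcal K_\Omega,\qquad\|C_2W\|_2\lesssim R^2\epsilon_R\mathcal K_\Omega.$$

Pairing with the zero extension of $h$ proves (a).

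(b) Equip $L^2(U)\times H^2(U)$ with the norm $\|r\|_2+R^{-2}\|w\|_{H^2}$. Then $\mathcal K_U$ is the distance from $(\psi,0)$ to the subspace of pairs $(b_p\cdot\nabla w,w)$. As in the duality of optimal recovery [2], the Hahn–Banach theorem gives $D\in L^2(U)$ with

$$\|D\|_2\le1,\qquad\langle D,\psi\rangle=\mathcal K_U,\qquad|\langle D,b_p\cdot\nabla w\rangle|\le R^{-2}\|w\|_{H^2(U)}.$$

Extend $D$ by zero, take $\chi\in C_c^\infty(\operatorname{int}K)$ equal to one on $U$, and put $h=R^{-s}\chi\Pi_RD$. Then $\|h\|_{H^s}\lesssim1$, and by (11)

$$\langle h,\psi\rangle=R^{-s}\big(\mathcal K_U+O(R^{-3})\big)\gtrsim R^{-s}\mathcal K_U.$$

For $w\in H^2(\Omega)$, extended boundedly to $\mathbb R^2$, (20) gives

$$|\langle h,b_p\cdot\nabla w\rangle|=R^{-s}\big|\langle D,\ a\cdot\nabla\Pi_Rw+C_1w+C_2w\rangle\big|\lesssim R^{-s-2}\|w\|_{H^2}.$$

Since $R^{-s-2}=N^{-1/2}$, this proves (b). □

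*Proof of Theorem 1.* Take $p=f_0$ and pair the observation with $L_{f_0}w$, for $w$ from Lemma 8(a). The mean is $\langle h,b\cdot\nabla w\rangle$. The bias and the standard deviation are therefore both $O(R^{-s}\mathcal K_\Omega)$.

For $h$ from Lemma 8(b), the identity $\langle Ah,L_{f_0}w\rangle=\langle h,b\cdot\nabla w\rangle$ on $H^2\cap H_0^1$ and elliptic regularity give $\|Ah\|_2\lesssim N^{-1/2}$. A small fixed multiple of $h$ belongs to $\mathcal H_s(K,\eta)$, and its law has small Kullback–Leibler divergence from the law at zero. Le Cam's two-point bound [10, Chapter 2] gives $\mathcal R_N\gtrsim R^{-s}\mathcal K_U$.

By Proposition 3, $\mathcal R_N\asymp R^{-s}\omega(R)$, and (5) finishes the proof. □

*Proof of Corollary 2.* The criterion restates $M=4$ and $\kappa=0$. View $\mathcal G$ as a graph with the minima as vertices and one edge for each saddle. It is connected, being a decreasing intersection of connected compact sets by (1). By the Poincaré–Hopf theorem, the number of minima minus the number of saddles is the Euler characteristic $1-k$ of $\Omega$. The cycle space of the graph thus has dimension $k$.

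Each loop determines a cycle, these cycles span the cycle space, and the period is the pairing of the cycle with the edge values $I_\gamma-I_{\gamma'}$. Weights supported near interior points of the connections realize arbitrary values of all the $I_\gamma$ and $J_\gamma$. This gives $k+2n$ independent conditions.

If $k=0$, all periods vanish, and $m(S)>3$ because $\theta_S>1$. If $k\ge1$, a small nonnegative bump centered on one connection of a simple cycle has nonzero period, so $M\le2$. □

## 7 Two positive-source examples

In both examples $f_0=1$, $\Omega=\{u_0<0\}$ and $g=\Delta u_0$, and $K,\psi$ satisfy the standing assumptions.

*A double well.* This is a variant of the example in [9, Section 18]. Let $V$ be smooth and even, with $V(y)=\cos y$ for $|y|\le4$ and $V''>0$ for $|y|\ge4$. For $\theta>1$ put

$$u_0=\tfrac\theta2x^2+V(y)-2.$$

Then $g\ge\theta-1>0$ and $\Omega$ is simply connected. There are minima at $(0,\pm\pi)$ and a saddle of ratio $\theta$ at the origin. The fast trajectories are horizontal, so (G) holds. On $0<y<\pi$ the function $x\tan^\theta(y/2)$ is a first integral, so the moment of the upper connection is a nonzero multiple of

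$$\int_0^\pi\partial_x\psi(0,y)\,\frac{\cot^\theta(y/2)}{\sin y}\,dy.$$

If this integral is nonzero, the linearized risk has order $N^{-1/2}$ for $\theta>3/2$ and $\sqrt{\log N/N}$ for $\theta=3/2$. It is polynomially larger for $\theta<3/2$. For instance, $\theta=4/3$ gives $M=59/16$.

*An annulus.* In polar coordinates $(r,\phi)$ put

$$u_0=\tfrac12(r-1)^2+\epsilon\cos\phi-\tfrac1{50},\qquad0<\epsilon<\tfrac1{100}.$$

The domain is a topological annulus inside $\{|r-1|<1/4\}$, on which $g=2-r^{-1}-\epsilon r^{-2}\cos\phi>0$. The skeleton is the unit circle. It carries a minimum with $\rho=\epsilon$ and a saddle with $\rho=-\epsilon$, whose fast trajectories are radial. Every loop of nonzero period passes straight through both points. Hence

$$M=\frac{7+3\epsilon}4\qquad\text{if}\quad\int_0^{2\pi}\frac{\psi(1,\phi)}{\sin\phi}\,d\phi\ne0,$$

and the linearized rate is $N^{-1/2}$ otherwise.

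# Part II. The nonlinear experiment

Periods and moments depend on the unknown conductivity. This part shows that the exponent on a fixed ball is that of its least favorable member, as Schubr found for full neighborhoods of a single minimum [9, Theorem 1].

## 8 Experiment and result

Keep the standing assumptions, let $s>5$, and put $\mathcal F_\eta=f_0+\mathcal H_s(K,\eta)$. Since $H^s$ is an algebra,

$$\|\operatorname{div}(h\nabla v)\|_{H^{s-1}}\lesssim\|h\|_{H^s}\|v\|_{H^{s+1}}.$$

For small $\eta$, a Neumann series around $L_{f_0}$ shows that $p\mapsto u_p$ is Lipschitz from $\mathcal F_\eta$ to $H^{s+1}(\Omega)\subset C^5(\overline\Omega)$. The same argument bounds $L_p^{-1}:L^2\to H^2$ uniformly. Proposition 3 therefore applies to every $b_p$. Let $M(p)$ be given by (2) for the field $b_p$, and put $M_-(\eta)=\inf_{p\in\mathcal F_\eta}M(p)$.

**Theorem 9.** *Under the standing assumptions, for $s>5$ and every sufficiently small $\eta>0$,*

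$$\mathcal R_N^{\rm nl}\lesssim N^{-(2s+M_-(\eta))/(4s+8)}\log N,\qquad\lim_{N\to\infty}\frac{\log(1/\mathcal R_N^{\rm nl})}{\log N}=\frac{2s+M_-(\eta)}{4s+8}.$$

*In addition:*

*(a) If $\Omega$ is simply connected and every saddle of $u_0$ has $\theta_S>3/2$, then $\mathcal R_N^{\rm nl}\asymp N^{-1/2}$.*

*(b) Suppose that the connections of $u_0$ meeting $\operatorname{supp}\psi$ have nonzero moments, and that their integrals $I_\gamma$ are linearly independent over $\mathbb Q$. Then $M_-(\eta)\to M$ as $\eta\downarrow0$.*

For a weight that meets a single connection, the hypothesis of (b) is $I_\gamma J_\gamma\ne0$. Under (b), the linearized exponent is the local exponent of the nonlinear experiment.

## 9 The pilot correction and the fixed-ball exponent

*The pilot.* Split the observation into independent copies $\mathbb Y_1,\mathbb Y_2$ of noise level $\sqrt{2/N}$. The potentials are bounded in $H^{s+1}$. Hence the restrictions to $\Omega$ of trigonometric polynomials of degree $O(R)$ on a surrounding square approximate them within $O(R^{-s-1})$ in $L^2$. The projection $\widetilde u$ of $\mathbb Y_1$ on this space has mean squared error $O(R^{-2s-2}+R^2/N)=O(R^{-2s-2})$.

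From a countable dense subset of $\mathcal F_\eta$ choose the first $p$ for which $\|u_p-\widetilde u\|_2$ is within $R^{-s-1}$ of its infimum. With $v=u_f-u_p$ and $h=f-p$, we obtain $\mathbb E_f\|v\|_2^2\lesssim R^{-2s-2}$.

The usual stability argument [8] applies. We have $L_fv=-\operatorname{div}(hb_p)$, and integration by parts gives

$$\int\frac hp\operatorname{div}(hb_p)=\frac12\int g\Big(\frac hp\Big)^2.$$

Therefore $\|h\|_2\lesssim\|v\|_{H^2}$. Also $\|\nabla v\|_\infty\lesssim\|v\|_{H^3}$. Interpolation between $L^2$ and $H^{s+1}$, followed by Jensen's inequality, yields

$$\mathbb E_f\|h\|_2\lesssim R^{1-s},\qquad\mathbb E_f\big[\|h\|_2\|\nabla v\|_\infty\big]\lesssim R^{3-2s}.\tag{21}$$

*The upper bound.* Let $w$ be the function of Lemma 8(a) for the pilot $p$. There are countably many pilots, so this choice is measurable. Estimate $\int(f-f_0)\psi$ by

$$\langle p-f_0,\psi\rangle+\langle\mathbb Y_2-u_p,L_pw\rangle.$$

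Testing $L_pv=-\operatorname{div}(h\nabla u_f)$ against $w$ shows that the conditional bias is

$$-\langle h,\psi-b_p\cdot\nabla w\rangle+\int h\,\nabla v\cdot\nabla w.$$

Let $\mathcal K^*$ be the supremum of $\mathcal K_\Omega$ over the fields $b_p$, $p\in\mathcal F_\eta$. By Lemma 8(a), the conditional mean absolute error, including the noise term, is at most

$$C\mathcal K^*\big(R^{-s}+R^{4-s}\|h\|_2+R^2\|h\|_2\|\nabla v\|_\infty\big).$$

By (21) and $s>5$, its expectation is $O(R^{-s}\mathcal K^*)$. Averaging over the auxiliary randomness of the split does not increase the risk.

It remains to bound $\mathcal K^*$. We have

$$\int_0^{\log R}e^{(1-3\rho)t}dt\le R^{(1-3\rho)_+}\log R,\qquad\int_{Y_*}^1y^{2\theta-4}dy\le Y_*^{-(3-2\theta)_+}\log(1/Y_*).$$

Every cost is thus $O(R^{-m/2}\log R)$, uniformly in $p$. The uniform part of Proposition 3 gives $\mathcal K^*\lesssim R^{-M_-(\eta)/2}\log R$, which proves the upper bound. In case (a), all periods of every $b_p$ vanish and all saddle ratios stay above a constant greater than $3/2$. Then $\mathcal K^*\lesssim R^{-2}$, and the risk is $O(N^{-1/2})$.

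*The lower bound.* Fix $p\in\mathcal F_\eta$ with $\|p-f_0\|_{H^s}<\eta$. Let $h$ now be a small fixed multiple of the function of Lemma 8(b), so that $p+h\in\mathcal F_\eta$. For $w\in H^2\cap H_0^1$,

$$\langle u_{p+h}-u_p,\,L_{p+h}w\rangle=\langle h,b_p\cdot\nabla w\rangle.$$

Hence $\|u_{p+h}-u_p\|_2\lesssim N^{-1/2}$. The two-point bound and Proposition 3 give

$$\mathcal R_N^{\rm nl}\ge c_p\,N^{-(2s+M(p))/(4s+8)}$$

for large $N$. This also completes (a).

The periods, moments and dimensions $m$ depend continuously on $p$. A nonzero period or moment stays nonzero nearby, so $M(p)$ is upper semicontinuous. Its infimum over the open ball therefore equals $M_-(\eta)$. Letting $M(p)$ approach that infimum identifies the exponent.

*The limit in (b).* A connection disjoint from $\operatorname{supp}\psi$ remains disjoint for nearby $p$, so its integral and moment remain zero. Every period is then a fixed integer combination of the integrals of the other connections. By the independence assumption, a period vanishing at $f_0$ has all these coefficients zero, and so it vanishes for nearby $p$ as well.

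No new period or moment therefore enters (2). There are finitely many passages and saddles, and their dimensions are continuous, so $\liminf_{\eta\downarrow0}M_-(\eta)\ge M$. The reverse inequality holds because $f_0\in\mathcal F_\eta$. □
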